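# Certifying More Components than the Rank in Non-parametric Bivariate Finite Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two variables are independent given a finitely supported latent variable, the rank $r$ of the integral operator of their joint density is a lower bound on the smallest number $M$ of mixture components. Kwon and Mbakop estimate $r$ with a finite sample guarantee against overestimation. If the components are linearly dependent, $M$ can be arbitrarily larger than $r$. We ask how large a lower confidence bound for $M$ can then be with $N$ observations. At rank three, the first rank with a gap, the answer is $N^{1/6}$ up to logarithmic factors, when coverage is required over all laws of rank at most three. No such bound does better at any of these laws, and for each large $N$ some bound does this well at some finite mixture. For $r=4,5,6$, the corresponding answer is $N^{(r-2)/8}$ at laws that satisfy a boundedness and margin condition. For larger ranks, and for bounds that must cover whatever the rank, we obtain polynomial upper and lower bounds that do not match.

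## 1. Introduction

Finite mixtures are a standard description of populations made of unobserved types (see McLachlan and Peel [13]). The number of types is rarely known, and most methods for estimating a mixture take it as an input.

This paper studies how many types a sample can prove to be present. The analyst has $N$ i.i.d. observations of a pair $X=(X^1,X^2)$ of real variables that are independent given a latent variable $\Theta\in\{1,\dots,M\}$. The density of $X$ is thus

$$f(x,y)=\sum_{j=1}^M \pi_j\, f^1_j(x)f^2_j(y), \tag{1.1}$$

with no parametric restriction on the components (see Allman, Matias and Rhodes [1]). Kwon and Mbakop [12] show that the integral operator $T$ with kernel $f$ has rank at most $M$, with equality when both families $\{f^1_j\}$ and $\{f^2_j\}$ are linearly independent. They give a consistent estimator of $\operatorname{rank}(T)$ which, at every sample size, exceeds $\operatorname{rank}(T)$ only with small probability. Without linear independence, their estimator converges to a lower bound on $M$ that may be far too small.

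We show how far this lower bound can be raised while keeping a guarantee against overestimating $M$. Suppose that the rank is known to be at most three. Then no valid bound exceeds $CN^{1/6}\log^2N$, except with small probability, whatever the law (Theorem 2.1). Conversely, we construct finite mixtures of rank three, depending on $N$, at which a valid bound reaches $cN^{1/6}/\sqrt{\log N}$. Under a boundedness and margin condition, the exact exponents at known ranks four, five and six are $1/4$, $3/8$ and $1/2$ (Theorem 2.2). Polynomial growth remains possible when the rank is unknown (Theorem 2.3). The bounds that attain these rates are designed for one law each, so our results describe a power envelope.

The question arises, for instance, in auctions with unobserved heterogeneity (Hu, McAdams and Shum [9]), where $X^1$ and $X^2$ are two bids and $\Theta$ is a characteristic of the object that only the bidders see. If the bid distributions of the types span a space of dimension three, a rank estimator reports at most three types in large samples. Our results imply that establishing the presence of $m$ types from these two bids takes at least of the order of $m^6/\log^{12}m$ auctions, by any method.

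Besides [12], the closest paper is Kasahara and Shimotsu [10]. They observe that the non-negative rank of a table of cell probabilities bounds $M$ more sharply than its rank, and they estimate the rank. Du Roy de Chaumaray et al. [5] carry the operator approach over to hidden Markov models under linear independence, and Gassiat and Naulet [7] study minimax order estimation for separated Gaussian mixtures. One-sided inference on mixture complexity goes back to Donoho [4]. To our knowledge, the sample size needed to certify more components than the rank has not been determined before.

That the gap is unbounded at rank three follows from Yannakakis [16] and Fiorini, Rothvoß and Tiwary [6]. Our construction uses the counting method of Rothvoß [14] and [6] (see also Hrubeš and Talebanfard [8]). The new step is to show that every mixture with few components differs from our law in one of three statistics that can be tested with few observations. In the other direction, we approximate a given law in Hellinger distance. This uses an auxiliary factorization lemma, adapted from the construction of Shitov [15] and Kwan, Sauermann and Zhao [11], with Macbeath regions and polarity used as in Arya et al. [2].

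Section 2 describes the model and states the main results. Section 3 constructs the laws and the confidence bounds, and Section 4 concludes. The proofs are collected in Section 5.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{op}$, $\|\cdot\|_{HS}$ and $\|\cdot\|_*$ for the operator norm, the Hilbert–Schmidt norm and the sum of the singular values. For laws with densities $f$ and $g$, $d_H^2=\int(\sqrt f-\sqrt g)^2$. The Euclidean unit ball is $\mathbb B$, and $K^\circ$ is the polar of a convex body $K$. We fix $\delta\in(0,1/3)$ and take $N\ge2$. The positive constants $c$ and $C$ may change from line to line. They depend only on $r$ and $\delta$, and on $B$ when Assumption 2.1 is invoked. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2. Model and main results

All laws below have a Lebesgue density on $\mathbb R^2$. Let $P$ have density $f$, marginals $P_1,P_2$ and marginal densities $f_1,f_2$. We define $\operatorname{rank}(P)$ as the smallest number of terms in a representation $f(x,y)=\sum_j g_j(x)h_j(y)$ with integrable real factors. It equals $\operatorname{rank}(T)$ when $f$ is square integrable.

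We define $M(P)$ as the smallest number of terms when the factors must be non-negative, with $M(P)=\infty$ if there is no such representation. This is the smallest $M$ for which (1.1) holds. Let $\mathcal P_r$ be the set of laws of rank at most $r$, and $\mathcal P_\infty$ the set of all laws.

A statistic $\hat L$ is *valid on* a set $\mathcal Q$ of laws if

$$Q\big(\hat L\le M(Q)\big)\ge1-\delta\qquad\text{for all }Q\in\mathcal Q,$$

where the probability refers to $N$ i.i.d. draws from $Q$. Validity on $\mathcal P_r$ is the requirement for an analyst who knows that the rank is at most $r$. It is weaker than validity on $\mathcal P_\infty$, so our impossibility results also hold when the rank is unknown.

### 2.1. The $r=3$ case

If $\operatorname{rank}(P)\le2$, then $M(P)=\operatorname{rank}(P)$ (see Cohen and Rothblum [3], and the comment after Lemma 5.1). The first case of interest is therefore rank three.

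**Theorem 2.1.** *(a) If $\hat L$ is valid on $\mathcal P_3$, then for every $P\in\mathcal P_3$,*

$$P\big(\hat L\le CN^{1/6}\log^2N\big)\ge1-2\delta .$$

*(b) For every $N\ge C$, there are a finite mixture $P$ of rank three and a statistic $\hat L$, valid on $\mathcal P_3$, such that*

$$P\big(\hat L\ge cN^{1/6}/\sqrt{\log N}\big)\ge1-\delta .$$

**Remark 2.1.** Part (a) needs no smoothness, boundedness or separation condition. In terms of sample size, certifying $m$ components requires $N\ge cm^6/\log^{12}m$ at every law of rank three, and $N\ge Cm^6\log^3m$ is enough at a suitable one.

### 2.2. The general case ($r\ge3$)

At higher ranks, our sharp result requires that $f$ is not too often much smaller than the product of its marginals.

**Assumption 2.1 (Boundedness and margin).** For some $B\ge1$, the ratio $R=f/(f_1f_2)$ satisfies $R\le B$ and $(P_1\otimes P_2)(R\le t)\le Bt$ for all $t>0$.

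The assumption concerns only the law at which the size of $\hat L$ is evaluated. Coverage is still required over all of $\mathcal P_r$.

**Theorem 2.2.** *Let $r\ge4$.*

*(a) Let $\hat L$ be valid on $\mathcal P_r$, and let $P\in\mathcal P_r$. Then*

$$P\big(\hat L\le C\min\{N^{(r-2)/4}\log^rN,\ N^2\}\big)\ge1-2\delta .$$

*If $P$ satisfies Assumption 2.1, then also*

$$P\big(\hat L\le CN^{(r-2)/8}\log^rN\big)\ge1-2\delta .$$

*(b) Let $\gamma=(r-2)/\max\{8,r+2\}$. For every $N\ge C$, there are a finite mixture $P$ of rank $r$ and a statistic $\hat L$, valid on $\mathcal P_r$, such that*

$$P\big(\hat L\ge cN^{\gamma}/\sqrt{\log N}\big)\ge1-\delta .$$

*The law $P$ satisfies Assumption 2.1 with a constant $B$ that depends only on $r$.*

Under Assumption 2.1, the exponents in (a) and (b) agree for $r=4,5,6$. They do not agree for $r\ge7$. The next result requires no knowledge of the rank for coverage.

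**Theorem 2.3.** *Let $r\ge3$ and $N\ge C$. There are a finite mixture $P$ of rank $r$ and a statistic $\hat L$, valid on $\mathcal P_\infty$, such that*

$$P\big(\hat L\ge cN^{(r-2)/(3r+2)}/\sqrt{\log N}\big)\ge1-\delta .$$

The impossibility results rest on the following approximation.

**Proposition 2.1.** *Let $r\ge3$, $P\in\mathcal P_r$ and $0<u\le1/4$. In each of the following cases there is $Q\in\mathcal P_r$ with $d_H^2(P,Q)\le u$ and the stated number of components:*

1. *in general, $M(Q)\le Cu^{-(r-2)/4}\log^r(1/u)$;*
2. *under Assumption 2.1, $M(Q)\le Cu^{-(r-2)/8}\log^r(1/u)$;*
3. *if $r=3$, with no further assumption, $M(Q)\le Cu^{-1/6}\log^2(1/u)$.*

### 2.3. Connection to the approach of Kwon and Mbakop

The estimator of [12] counts the indices $j$ for which $(\sum_{i\ge j}\sigma_i^2)^{1/2}\ge\hat\tau$, where the $\sigma_i$ are the singular values of a kernel estimate of $T$. By the Eckart–Young theorem, it is the smallest rank in the open Hilbert–Schmidt ball of radius $\hat\tau$ around that estimate. With the threshold of their Theorem 3.1, it stays at or below $r$ with high probability at all the laws in our theorems, while valid bounds grow as a power of $N$.

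A natural modification is to minimize the number of components, rather than the rank, over a confidence ball. Remark 3.1 shows that a histogram version of this rule already grows polynomially at our laws. Theorem 2.1(a) limits what this or any other valid modification can achieve at rank three.

## 3. Estimation

### 3.1. Construction of the laws

Put $k=r-2$. Let $q$ be a large integer, $\Gamma=\{1,\dots,q\}^k$ and $n=q^k$. Let $e_1$ be the first coordinate vector of $\mathbb R^k$. For sign vectors $\sigma,\tau\in\{-1,1\}^\Gamma$, define the $n\times n$ matrix

$$F_{\sigma\tau}(i,j)=\big|4(i-j)+(\sigma_i+\tau_j)e_1\big|^2-\tfrac72,\qquad i,j\in\Gamma. \tag{3.1}$$

Set $u_i=4i+\sigma_ie_1$ and $v_j=4j-\tau_je_1$. Then $F_{\sigma\tau}=U_\sigma V_\tau^\top$, where the $n\times r$ matrices $U_\sigma$ and $V_\tau$ have rows $(|u_i|^2-\frac72,-2u_i,1)$ and $(1,v_j,|v_j|^2)$.

The diagonal entry $F_{\sigma\tau}(i,i)$ is $1/2$ if $\sigma_i=\tau_i$, and $-7/2$ otherwise. For $i\ne j$ we have $2|i-j|\le|u_i-v_j|\le6|i-j|$. Hence

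$$\tfrac14(1+|i-j|^2)\le F_{\sigma\sigma}(i,j)\le36(1+|i-j|^2). \tag{3.2}$$

Divide $[0,1]$ into $n$ equal intervals $I_i$, indexed by $i\in\Gamma$. For any law $Q$, let $A_Q$ be the matrix with entries $nQ(I_i\times I_j)$. It has rank at most $\operatorname{rank}(Q)$, and it is a sum of at most $M(Q)$ non-negative matrices of rank one.

Let $P_\sigma$ be the law on $[0,1]^2$ that is uniform within each cell $I_i\times I_j$ and has matrix

$$A_\sigma=F_{\sigma\sigma}/\zeta_\sigma,\qquad \zeta_\sigma=n^{-1}\sum_{i,j}F_{\sigma\sigma}(i,j)\asymp nq^2 .$$

It is a mixture of at most $n$ product laws. By (3.2), its marginal densities are of order one, and $R\asymp(1+|i-j|^2)/q^2$ on $I_i\times I_j$. Thus $R\le C$ and $(P_1\otimes P_2)(R\le t)\le Ct^{k/2}$, so Assumption 2.1 holds when $r\ge4$.

Let $\Psi$ be the $n\times r$ matrix with rows $(1,i/q,|i|^2/q^2)$. As $q\to\infty$, $\Psi^\top\Psi/n$ converges to a non-singular Gram matrix. Therefore $W=\Psi(\Psi^\top\Psi)^{-1/2}$ has orthonormal columns, and rows of norm at most $C/\sqrt n$. Put $\Pi=WW^\top$ and $\Pi^\perp=I-\Pi$.

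**Proposition 3.1.** *There are $c_0,c_1\in(0,1)$, depending only on $r$, such that the following holds for $q\ge C$ and $m=\lfloor c_0\sqrt{n/\log n}\rfloor$. Every $P_\sigma$ has rank $r$. For all but a fraction $e^{-n/16}$ of the vectors $\sigma$, and for every law $Q$ with $M(Q)\le m$, the matrix $E=A_Q-A_\sigma$ has these properties.*

*(a) $\|E\|_{HS}\ge c_1q^{-2}m^{-1/2}$.*

*(b) If $Q\in\mathcal P_r$, then either*

$$\max\{\|EW\|_{HS},\|E^\top W\|_{HS}\}\ge c_1q^{-1}\qquad\text{or}\qquad\min\{\operatorname{tr}E,\ \operatorname{tr}(W^\top EW)\}\ge c_1q^{-2}.$$

Part (b) is what gives the sharp exponents. The high-dimensional quantities $EW$ and $E^\top W$ need to be checked only to accuracy $q^{-1}$, and the finer accuracy $q^{-2}$ is needed for a single number.

### 3.2. Computation of the confidence bound

Fix a vector $\sigma$ for which the conclusions of Proposition 3.1 hold, and put $P=P_\sigma$. We use the familiar split-sample estimate of a squared distance between means.

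Let $Z$ be a bounded function of $X$ with values in a Euclidean space, and put $\Delta(Q)=\mathbb E_QZ-\mathbb E_PZ$. Let $\bar Z'$ and $\bar Z''$ be the averages of $Z$ over two disjoint subsamples of size $\lfloor N/2\rfloor$. We say that $Z$ *passes at radius $\rho$* if

$$\hat S=\langle\bar Z'-\mathbb E_PZ,\ \bar Z''-\mathbb E_PZ\rangle\le\rho^2/2 .$$

**Proposition 3.2.** *Let $0<\rho\le1\le V$, and suppose that $\|\mathbb E_QZZ^\top\|_{HS}\le V(1+|\Delta(Q)|)$ for all $Q$. If $N\ge CV/\rho^2$, then $Z$ passes with probability at least $1-\delta/3$ under $P$. It passes with probability at most $\delta/3$ under every $Q$ with $|\Delta(Q)|\ge\rho$.*

If $X\in I_i\times I_j$, let $Y$ be the $n\times n$ matrix with entry $n$ at $(i,j)$ and zeros elsewhere. Put $Y=0$ if $X\notin[0,1]^2$. Then $\mathbb E_QY=A_Q$. We use the following statistics, with matrices regarded as vectors. The values of $V$ are verified in Section 5.

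| Statistic | Radius $\rho$ | $V$ | Sufficient $N$ |
|---|---|---|---|
| $Z_0=Y$ | $c_1q^{-2}m^{-1/2}$ | $Cn$ | $Cq^{4+3k/2}$ |
| $Z_1=YW,\ Z_2=Y^\top W$ | $c_1q^{-1}$ | $C\sqrt n$ | $Cq^{2+k/2}$ |
| $Z_3=q^2\operatorname{tr}Y$, if $r=3$ | $c_1$ | $Cq^3$ | $Cq^3$ |
| $Z_3=\operatorname{tr}(W^\top YW)$, if $r\ge4$ | $c_1q^{-2}$ | $C$ | $Cq^4$ |

For Theorems 2.1(b) and 2.2(b), we set $\hat L=m+1$ if $Z_1$, $Z_2$ and $Z_3$ all pass, and $\hat L=1$ otherwise. For Theorem 2.3, we use $Z_0$ alone in the same way.

**Remark 3.1.** These bounds depend on $\sigma$. A bound that does not is the neighborhood procedure (in the sense of [4])

$$\hat L=\inf\{M(Q):\ \|A_Q-\bar Y\|_{HS}\le n/\sqrt{N\delta}\},$$

where $\bar Y$ is the sample mean of $Y$. It is valid on $\mathcal P_\infty$ by Markov's inequality, because $\mathbb E_Q\|\bar Y-A_Q\|_{HS}^2\le n^2/N$. Suppose that $N\ge Cn^2mq^4$. By Proposition 3.1(a) and the triangle inequality, $P_\sigma(\hat L>m)\ge1-\delta$ for all but a fraction $e^{-n/16}$ of the vectors $\sigma$. This gives the smaller exponent $(r-2)/(5r-2)$.

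## 4. Conclusion

Without linear independence, the rank is not the best lower bound on the number of components that a sample can support. At known rank three, the best possible order is $N^{1/6}$ up to logarithms. At known ranks four to six, it is $N^{(r-2)/8}$ up to logarithms under Assumption 2.1.

We have not determined the exponent for $r\ge7$, nor for $r\ge4$ without that assumption, nor when the rank is unknown. In the last case, the exponent at rank three lies between $1/11$ and $1/6$.

## 5. Proofs

We begin with two lemmas used in the proof of Proposition 2.1.

**Lemma 5.1.** *Let $P$ have rank $r\ge2$. There are a convex body $K\subset\mathbb R^{r-1}$ with $\mathbb B\subset K\subset(r-1)\mathbb B$, a density $h$, and Borel maps $a:\mathbb R\to K$ and $b:\mathbb R\to K^\circ$ such that*

$$f(x,y)=f_1(x)h(y)\big(1-\langle a(x),b(y)\rangle\big). \tag{5.1}$$

*For every $z\in K$, the function $h(1-\langle z,b\rangle)$ is a probability density. If $R\le B$, then $h\le Bf_2$.*

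**Proof.** Outside a $P_1$-null set of $x$, the conditional densities $f(x,\cdot)/f_1(x)$ lie in and span an $r$-dimensional subspace of $L^1$. Their closed convex hull is a compact set of probability densities, of affine dimension $r-1$. By John's theorem, it is the image of a body $K$ as stated under an affine bijection $z\mapsto h-\langle z,g\rangle$.

Using a countable dense subset of $K$, we see that for almost every $y$, $\langle z,g(y)\rangle\le h(y)$ for all $z\in K$. Hence $g=hb$, with $b$ taking values in $K^\circ$. Finally, $h$ belongs to the closed convex hull, whose elements are at most $Bf_2$ if $R\le B$. ∎

When $r=2$, $K=K^\circ=[-1,1]$, and the identity $2(1-ab)=(1+a)(1-b)+(1-a)(1+b)$ gives $M(P)=2$.

**Lemma 5.2.** *Let $r\ge3$, let $K\subset\mathbb R^{r-1}$ be a convex body with $\mathbb B\subset K\subset(r-1)\mathbb B$, and let $\varepsilon=2^{-p}$ with $p\ge1$ an integer. Call $\alpha(x)\beta(y)$ a product if $\alpha$ and $\beta$ are non-negative Borel functions.*

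*(i) On $K\times K^\circ$, the function $(1+\varepsilon)^2-\langle x,y\rangle$ is a sum of at most $Cp^{1+r/4}\varepsilon^{-(r-2)/4}$ products.*

*(ii) Let $r=3$, and let $K'\subset K$ be a convex polygon with $n\le1/\varepsilon$ vertices. On $K'\times K^\circ$, the function $1+\varepsilon-\langle x,y\rangle$ is a sum of at most $Cp^2\sqrt n$ products.*

**Proof.** Consider the dual cones in $\mathbb R^r$

$$\mathcal C=\{(t,tx):t\ge0,\ x\in K\},\qquad\mathcal C^*=\{(t,-ty):t\ge0,\ y\in K^\circ\}.$$

Put $e=(1,0)$. Each cone contains a ball of radius $c$ around $e$, and its *base* $\{\langle\cdot,e\rangle=1\}$ lies in $C\mathbb B$. Write $a\preceq a'$ if $a'-a$ belongs to the cone under consideration. Steps 1 and 3 apply to both cones.

*Step 1: nets.* For $a$ in the interior of $\mathcal C$, put

$$S(a)=\{z:-a\preceq z\preceq a\},\qquad D(a)=\{b\in\mathcal C^*:\langle a,b\rangle\le1\},\qquad w(a)=\operatorname{vol}D(a).$$

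If $a\preceq\lambda a'$, then $S(a)\subset\lambda S(a')$ and $w(a')\le\lambda^rw(a)$.

The set $S(a)$ contains the polar of the symmetric body $D(a)-D(a)$. That body has volume at most $Cw(a)$, by the Rogers–Shephard inequality. By John's theorem, the volumes of a symmetric convex body and its polar have product at least $c$. Hence $w(a)\operatorname{vol}S(a)\ge c$. Let $\eta=1/(6r)$, and call $a+\eta S(a)$ the *cell* of $a$. Since $a'\preceq2a$ on this cell,

$$\int_{a+\eta S(a)}w\ge c. \tag{5.2}$$

Let $t\in(0,1]$, and let $\mathcal Y$ be a subset of the base. A *$t$-net of $\mathcal Y$* is a maximal subset of $\mathcal Y+te$ with disjoint cells. Every point $a'$ of these cells satisfies

$$a'\succeq te/2,\qquad1/2\le\langle a',e\rangle\le3. \tag{5.3}$$

Each cell contains a ball of radius $ct$, so the net has at most $Ct^{-r}$ points.

If $a'\in\mathcal Y+te$, its cell meets the cell of some net point $a$, and we say that $a$ *serves* $a'$. Then $(1-\eta)a'\preceq(1+\eta)a$, so $a'\preceq2a$ and $a'-a\in3\eta S(a)=S(a)/(2r)$. By Auerbach's lemma, there are $z_1,\dots,z_r\in S(a)$ with $S(a)\subset r\operatorname{conv}\{\pm z_i\}$. Thus $a'$ is a convex combination, with Borel weights, of the $2r$ *corners* $a\pm z_i/2$. The corners, and hence $a'$, lie between $a/2$ and $3a/2$.

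*Step 2: sharing products between groups.* This step adapts the idea of [15, 11]. For $t\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$, fix a $t$-net $\mathcal B_t$ of the base of $\mathcal C^*$. Let $\mathcal V\subset\mathcal C$ be a set of at most $C\varepsilon^{-r}$ points with $\langle v,e\rangle\le3$. Choose an integer $1\le\ell\le Cp$ with $2^\ell>|\mathcal V|\sum_t|\mathcal B_t|$.

Say that $v\in\mathcal V$ is *near* $\beta\in\mathcal B_t$ if $\langle v,\beta\rangle\le24\ell t$. Suppose that at each level $t$ there are at most $I$ near pairs, where $I\ge1$. We claim that

$$\langle v,b+\varepsilon e\rangle\ \text{ is a sum of at most }Cp\sqrt I\text{ products}, \tag{5.4}$$

as a function of $v\in\mathcal V$ and of $b$ in the base of $\mathcal C^*$.

Call $\beta$ *heavy* if more than $\sqrt I$ points are near it, and *light* otherwise. Each level has at most $\sqrt I$ heavy points. Let $\beta_t(b)$ be the first point of $\mathcal B_t$, in a fixed enumeration, that serves $b+te$. Let $t(b)$ be the largest $t$ for which $\beta_t(b)$ is light, or $\varepsilon$ if there is none. Divide the vectors $b$ into *groups* according to the pair $(t,\beta)=(t(b),\beta_{t(b)}(b))$.

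If $t<1$, then $\beta'=\beta_{2t}(b)$ is heavy, and Step 1 gives $\beta'/6\preceq\beta\preceq3\beta'$. The cell of $\beta$ then lies in $6S(\beta')$ and has volume at least $c\operatorname{vol}S(\beta')$. So each heavy $\beta'$ accounts for at most $C$ groups. Since $|\mathcal B_1|\le C$, there are at most $Cp\sqrt I$ groups.

Fix a group $G=(t,\beta)$, and let $\tilde\beta_1,\dots,\tilde\beta_{2r}$ be the corners of $\beta$ minus $(t-\varepsilon)e$. On this group,

$$b+\varepsilon e=\sum_l\gamma_l(b)\tilde\beta_l,\qquad\gamma_l(b)\ge0.$$

If $t>\varepsilon$, then $\beta$ is light, and we call $v$ a *core point* of $G$ when $\langle v,\beta\rangle\le6t$. For every $l$,

$$\begin{aligned}
\langle v,\tilde\beta_l\rangle&\le9t&&\text{if $v$ is a core point},\\
\langle v,\tilde\beta_l\rangle&\ge0&&\text{if $v$ is not a core point},\\
\langle v,\tilde\beta_l\rangle&\ge9\ell t&&\text{if $v$ is not near $\beta$}.
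\end{aligned}\tag{5.5}$$

If $t=\varepsilon$, we declare that $G$ has no core points. The second line of (5.5) still holds, because $\tilde\beta_l\in\mathcal C^*$.

Choose $\ell$ independent uniformly random maps $\phi_j:\mathcal V\to\{1,\dots,\lceil2\sqrt I\rceil\}$, and give $v$ the $\ell$ *labels* $(j,\phi_j(v))$. Let $v$ be near a light $\beta$. The probability that each of its labels is shared with another point near $\beta$ is at most $2^{-\ell}$. By the choice of $\ell$, we can fix the maps so that this happens for no such pair.

In each group, select for each core point one of its labels that no other point near $\beta$ carries. For $b\in G$, put $g_\lambda(b)=\langle v',b+\varepsilon e\rangle$ if $\lambda$ is the selected label of a core point $v'$ of $G$, and $g_\lambda(b)=0$ otherwise. Let $u_{G,v}$ be $v$ minus the sum of the core points of $G$ whose selected label $v$ carries. Then

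$$\langle v,b+\varepsilon e\rangle=\sum_\lambda\mathbf 1\{v\text{ carries }\lambda\}\,g_\lambda(b)+\sum_{G,l}\langle u_{G,v},\tilde\beta_l\rangle\,\gamma_l(b)\mathbf 1\{b\in G\}.$$

If $v$ is a core point, then $u_{G,v}=0$. If $v$ is near $\beta$ but is not a core point, or if $t=\varepsilon$, then $u_{G,v}=v$. In the remaining case, at most $\ell$ core points are subtracted from $v$. By (5.5), $\langle u_{G,v},\tilde\beta_l\rangle\ge0$ in every case. Counting labels and groups proves (5.4).

*Step 3: an $L^2$ bound.* Let $F$ and $G$ be non-negative square integrable functions with bounded supports in $\mathcal C$ and $\mathcal C^*$. For every $s>0$,

$$\iint F(a)G(b)\mathbf 1\{\langle a,b\rangle\le s\}\,da\,db\le Cs^{r/2}\|F\|_2\|G\|_2. \tag{5.6}$$

To see this, take a smooth compactly supported $\chi$ with $\chi\ge\mathbf 1_{[0,1]}$ on $[0,\infty)$. Adjust it on the negative axis so that its moments of orders $0,\dots,r$ vanish. Since $\langle a,b\rangle\ge0$, we may bound the indicator by $\chi(\langle a,b\rangle/s)$. Fourier inversion and Plancherel's theorem bound the resulting integral by

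$$C\|F\|_2\|G\|_2\int|\hat\chi(\omega)|\,(s/|\omega|)^{r/2}\,d\omega .$$

The last integral converges because $\hat\chi(\omega)=O(|\omega|^{r+1})$ at zero. This proves (5.6).

Let $\Omega$ be the union of the cells of a $t$-net in $\mathcal C$. By (5.3), for $a\in\Omega$ the set $tD(a)$ lies in

$$\Lambda_t=\{\xi\in\mathcal C^*:\ \langle e,\xi\rangle\le2,\ \xi-3te\notin\mathcal C^*\}.$$

Each line parallel to $e$ meets $\Lambda_t$ in length at most $3t$, so $\operatorname{vol}\Lambda_t\le Ct$. On $\Omega$ we have

$$w(a)=t^{-r}\int_{\Lambda_t}\mathbf 1\{\langle a,\xi\rangle\le t\}\,d\xi, \tag{5.7}$$

and (5.6) gives

$$\|w\mathbf 1_\Omega\|_2\le Ct^{-(r-1)/2}. \tag{5.8}$$

*Step 4: proof of (i).* Take an $\varepsilon$-net of $\{1\}\times\partial K$. Let $\Omega$ be the union of its cells and $\mathcal V$ the set of its corners. Let $\Omega_t^*$ be the union of the cells of $\mathcal B_t$, and $w^*$ the analogue of $w$ for $\mathcal C^*$. By (5.2), the number of near pairs at level $t$ is at most

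$$C\iint_{\Omega\times\Omega_t^*}w(a)w^*(b)\mathbf 1\{\langle a,b\rangle\le96\ell t\}\,da\,db. \tag{5.9}$$

For a net point $(1+\varepsilon,x)$, choose $y\in K^\circ$ with $\langle x,y\rangle=1$. The functional $(1,-y)$ is less than $2\varepsilon$ on the cell of that point. Hence $\Omega\subset\mathcal C\setminus(\mathcal C+2\varepsilon e)$, and the translates $\Omega+2j\varepsilon e$, for integers $0\le j<t/\varepsilon$, are disjoint.

The average $F$ of the corresponding translates of $w\mathbf 1_\Omega$ therefore has norm $(\varepsilon/t)^{1/2}\|w\mathbf 1_\Omega\|_2$. Each translation increases $\langle a,b\rangle$ by at most $6t$. So we may replace $w\mathbf 1_\Omega$ by $F$ in (5.9), if we also replace $96$ by $102$. By (5.6) and (5.8), the number of near pairs is at most

$$C(\ell t)^{r/2}(\varepsilon/t)^{1/2}(\varepsilon t)^{-(r-1)/2}=C\ell^{r/2}\varepsilon^{-(r-2)/2}.$$

Every $(1+\varepsilon,x)$ with $x\in K$ lies in $\operatorname{conv}\mathcal V$, and a triangulation provides Borel weights. Taking $b=(1,-y)$ in (5.4) proves (i).

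*Step 5: proof of (ii).* Let $\mathcal V$ consist of the points $(1,x)$ with $x$ a vertex of $K'$, and fix $v\in\mathcal V$. Apply (5.2) and (5.7) with the cones exchanged, so that now $\Lambda_t\subset\mathcal C$. The number of $\beta\in\mathcal B_t$ that $v$ is near is at most

$$Ct^{-3}\int_{\Lambda_t}\operatorname{vol}\{b:\ |b|\le C,\ 0\le\langle v,b\rangle\le48\ell t,\ 0\le\langle\xi,b\rangle\le t\}\,d\xi .$$

Let $d(\xi)$ be the distance from $\xi$ to the line $\mathbb Rv$. The volume in the integrand is at most $C\ell t\min\{1,t/d(\xi)\}$. Projecting along $e$ shows that $\operatorname{vol}\{\xi\in\Lambda_t:d(\xi)\le s\}\le Cts$. Summing over dyadic $s$ between $t$ and $C$ bounds the display by $C\ell p$. Thus (5.4) applies with $I=Cnp^2$, and convex combinations extend the factorization to $K'$. ∎

**Proof of Proposition 2.1.** Laws of rank at most two need no approximation, and the bounds increase with $r$. We may therefore assume that $P$ has rank exactly $r$, and use (5.1).

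*Parts 1 and 2.* Put $\varepsilon'=2\varepsilon+\varepsilon^2$, and let $Q$ have density $(f+\varepsilon'f_1h)/(1+\varepsilon')$. Then $Q\in\mathcal P_r$, and Lemma 5.2(i) gives $M(Q)\le Cp^{1+r/4}\varepsilon^{-(r-2)/4}$. Since $d_H^2$ is at most the $L^1$ distance, $d_H^2(P,Q)\le2\varepsilon'$. Taking $\varepsilon\asymp u$ proves part 1.

Under Assumption 2.1 we have $h\le Bf_2$. The inequality $(\sqrt{R+t}-\sqrt R)^2\le t^2/(R+t)$ and the margin condition give

$$d_H^2(P,Q)\le2\varepsilon'^2+2(B\varepsilon')^2\int\frac{d(P_1\otimes P_2)}{R+B\varepsilon'}\le C\varepsilon^2\log(1/\varepsilon).$$

Taking $\varepsilon\asymp\sqrt{u/\log(1/u)}$ proves part 2, because $1+r/4+(r-2)/8\le r$.

*Part 3.* Now $\mathbb B\subset K\subset2\mathbb B$ in the plane. Consider three finite measures on $\partial K$: arc length, the turning angle of the outer normal, and the law of the radial projection of $a(X^1)$, ignoring any mass at the origin. For a large integer $n$, cut $\partial K$ at no more than $Cn$ points so that each open arc has mass at most $1/n$ under all three measures. Let $K'$ be the convex hull of the cut points.

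If arc $i$ has length $l_i$ and turning angle $\theta_i$, it lies within distance $\eta_i=l_i\theta_i\le n^{-2}$ of the line through its endpoints. Also $K'\supset\mathbb B/2$. Let $a'(x)=a(x)$ if $a(x)\in K'$, and otherwise let $a'(x)$ be the radial projection of $a(x)$ onto $\partial K'$. A point that moves lies in the open sector over some arc $i$, and in the convex hull of that arc. It moves by at most $4\eta_i$.

Let $P'$ be the law obtained by replacing $a$ with $a'$ in (5.1). For $b\in K^\circ$, let $s_i(b)$ be the minimum of $s(z)=1-\langle z,b\rangle$ over the closed arc $i$. We have $|b|\le1$ and $(\sqrt s-\sqrt{s'})^2\le\min\{|s-s'|,(s-s')^2/s\}$. Therefore

$$d_H^2(P,P')\le\frac Cn\,\sup_{b\in K^\circ}\ \sum_{i:\,\eta_i>0}\min\{\eta_i,\ \eta_i^2/s_i(b)\}. \tag{5.10}$$

We show that the sum is at most $Cn^{-2}$. Arcs with $s_i(b)>1/2$ contribute at most $Cn^{-3}$. The others attain their minimum in the connected set $J=\{z\in\partial K:\langle z,b\rangle\ge1/2\}$, which is empty unless $|b|\ge1/4$.

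At $z\in J$, an outer normal makes an angle of at most $\arccos(1/2)$ with $z$, and $z$ makes an angle of at most $\arccos(1/4)$ with $b$. So the angle $\psi$ between the normal and $b$ is at most $2.4<\pi$. Move along $J$ in either direction from a minimizer $z_0$ of $s$. Then $\psi$ is non-decreasing, and $s$ increases at rate $|b|\sin\psi\ge c\psi$ per unit length.

Classify the arcs by the numbers $\alpha,\beta\in\{2^{-j}/n:j\ge1\}$ for which $l_i\in(\alpha,2\alpha]$ and $\theta_i\in(\beta,2\beta]$. After $j$ whole arcs of one class have been traversed, $\psi\ge j\beta$, and hence $s\ge c\alpha\beta j(j-1)$.

On one side of $z_0$, order the arcs of a class by the position of a point where their minimum is attained. At least $j-4$ whole arcs of the class precede the $j$-th such point. The corresponding arc thus has $s_i(b)\ge c\alpha\beta j^2$ when $j\ge6$. Each class therefore contributes at most $C\alpha\beta$ to the sum, and $\sum_{\alpha,\beta}\alpha\beta=n^{-2}$.

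By (5.10), $d_H^2(P,P')\le Cn^{-3}$. Take $\varepsilon=2^{-p}\asymp n^{-3}$, and let $Q$ have density

$$f_1(x)h(y)\big(1+\varepsilon-\langle a'(x),b(y)\rangle\big)/(1+\varepsilon).$$

Then $Q\in\mathcal P_3$ and $d_H^2(P',Q)\le2\varepsilon$. Lemma 5.2(ii) gives $M(Q)\le C\sqrt n\log^2n$. Choosing $n=\lceil Cu^{-1/3}\rceil$ completes the proof. ∎

**Proof of Theorems 2.1(a) and 2.2(a).** Take $Q$ from Proposition 2.1 with $u=\delta^2/N$. The total variation distance between the laws of the two samples is at most $\sqrt N\,d_H(P,Q)\le\delta$. Validity at $Q$ then gives $P(\hat L>M(Q))\le2\delta$. This proves every bound except $CN^2$, for which we use the birthday argument.

We may assume that $P$ has rank at least two. In (5.1), replace $a$ by a map into $K$ that takes finitely many values and is within $\delta/N$ of $a$. The resulting law $\tilde P$ is within $\delta/(2N)$ of $P$ in total variation. It is a finite mixture of product laws whose second factors lie in a space of dimension at most $r$.

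Draw $m=\lceil N^2/\delta\rceil$ of these product laws independently, according to their weights, and let $Q$ be their average. Then $Q\in\mathcal P_r$ and $M(Q)\le m$. A sample from $Q$ selects $N$ of the $m$ indices with replacement, and an index repeats with probability at most $\delta/2$. Given no repetition, and after averaging over $Q$, the sample is i.i.d. from $\tilde P$. Hence $P(\hat L>m)\le\delta+\delta/2+\delta/2$. ∎

**Proof of Proposition 3.1.** For an $n\times n$ matrix $E$, define

$$\Phi(E)=\operatorname{tr}(W^\top EW)+\|\Pi^\perp E\Pi^\perp\|_* .$$

Then $\operatorname{tr}E\le\Phi(E)\le2\|E\|_*$. Call $\sigma$ *bad* if some $Q$ with $M(Q)\le m$ satisfies $\Phi(\zeta_\sigma A_Q-F_{\sigma\sigma})<n/4$.

*Step 1: few vectors are bad.* For each bad $\sigma$, fix such a $Q$ and write $\zeta_\sigma A_Q=G_\sigma H_\sigma^\top$ with non-negative $n\times m$ matrices. The entries of the product are at most $n\zeta_\sigma\le Cn^4$. Rescale each pair of corresponding columns to have equal maxima, setting both to zero if one vanishes. All entries of $G_\sigma$ and $H_\sigma$ are then at most $Cn^2$.

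Put $R_\sigma=[G_\sigma,-U_\sigma]$ and $S_\sigma=[H_\sigma,V_\sigma]$. These matrices have $m+r\le n$ columns and Hilbert–Schmidt norms at most $Cn^3$, and $\Phi(R_\sigma S_\sigma^\top)<n/4$. For any matrices $R$ and $S$ of this shape,

$$\Phi(RS^\top)=\operatorname{tr}\big(W^\top R\,(W^\top S)^\top\big)+\big\|\Pi^\perp R\,(S^\top\Pi^\perp S)^{1/2}\big\|_* . \tag{5.11}$$

Indeed, $\Pi^\perp RS^\top\Pi^\perp$ and $\Pi^\perp R(S^\top\Pi^\perp S)^{1/2}$ give the same matrix when multiplied on the right by their transposes.

Define the *signature* of a bad $\sigma$ as the pair $W^\top S_\sigma$ and $(S_\sigma^\top\Pi^\perp S_\sigma)^{1/2}$, with entries rounded down to multiples of $n^{-6}$. There are at most $(Cn^9)^{2(m+r)^2}$ signatures. This is at most $e^{n/16}$ if $c_0$ is small and $q$ is large.

Let the bad vectors $\sigma$ and $\tau$ have the same signature and differ in $d$ coordinates. Their unrounded matrices differ by at most $n^{-5}$ in Hilbert–Schmidt norm. By (5.11) and the inequality $\|AA'\|_*\le\|A\|_{HS}\|A'\|_{HS}$,

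$$\Phi(R_\sigma S_\tau^\top)\le\Phi(R_\sigma S_\sigma^\top)+Cn^{-2}\le n/4+1 .$$

On the other hand, $G_\sigma H_\tau^\top$ has non-negative entries, so

$$\Phi(R_\sigma S_\tau^\top)\ge\operatorname{tr}(G_\sigma H_\tau^\top)-\operatorname{tr}F_{\sigma\tau}\ge\tfrac72d-\tfrac12(n-d)=4d-n/2 .$$

Hence $d\le n/4$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of all sign vectors. The fraction of bad vectors is therefore at most $e^{-n/16}$.

Since $\zeta_\sigma\asymp nq^2$, there is $c_2>0$, depending only on $r$, such that every other $\sigma$ satisfies

$$\Phi(A_Q-A_\sigma)\ge c_2q^{-2}\qquad\text{whenever }M(Q)\le m. \tag{5.12}$$

As $E$ has rank at most $m+r$, we have $\Phi(E)\le2\sqrt{m+r}\,\|E\|_{HS}$. This proves (a).

*Step 2: the rank constraint.* Write matrices in blocks with respect to the ranges of $\Pi$ (index 1) and $\Pi^\perp$ (index 2). The matrix $D=(|i-j|^2)$ equals $q^2\Psi J\Psi^\top$ for a fixed invertible $r\times r$ matrix $J$. So $D=\Pi D\Pi$, and its $r$ non-zero singular values are of order $nq^2$.

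By (3.1), the entries of $F_{\sigma\sigma}-16D$ are at most $Cq$ in absolute value. Hence $\|A_\sigma-16D/\zeta_\sigma\|_{op}\le C/q$. For large $q$, the matrix $A=A_\sigma$ therefore satisfies

$$\|A_{11}^{-1}\|_{op}\le C,\qquad\|A_{12}\|_{op}+\|A_{21}\|_{op}\le C/q. \tag{5.13}$$

In particular, every $P_\sigma$ has rank $r$.

Now let $\sigma$ satisfy (5.12), and let $Q\in\mathcal P_r$ have $M(Q)\le m$. Suppose that $\|EW\|_{HS}$ and $\|E^\top W\|_{HS}$ are both less than $c_1/q$. Then $E_{11}$, $E_{12}$ and $E_{21}$ have norm less than $c_1/q$, and (5.13) also holds for $A=A_Q$.

A matrix of rank at most $r$ with an invertible $r\times r$ block $A_{11}$ satisfies $A_{22}=A_{21}A_{11}^{-1}A_{12}$. Subtracting these identities for $A_Q$ and $A_\sigma$ gives $\|E_{22}\|_{op}\le Cc_1q^{-2}$, with $C$ independent of $c_1$. Since $E_{22}$ has rank at most $2r$, a small enough $c_1\le c_2/2$ ensures that $\|E_{22}\|_*\le c_2q^{-2}/4$. By (5.12),

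$$\operatorname{tr}E_{11}\ge\tfrac34c_2q^{-2},\qquad\operatorname{tr}E\ge\operatorname{tr}E_{11}-\|E_{22}\|_*\ge\tfrac12c_2q^{-2}.$$

This proves (b). ∎

**Proof of Proposition 3.2.** Fix $Q$, and write $\Delta=\Delta(Q)$ and $N'=\lfloor N/2\rfloor$. Let $\Sigma$ be the covariance matrix of $Z$ under $Q$. By independence of the two subsamples,

$$\mathbb E\hat S=|\Delta|^2,\qquad\operatorname{Var}\hat S=2\Delta^\top\Sigma\Delta/N'+\|\Sigma\|_{HS}^2/N'^2 .$$

Put $d=\max\{|\Delta|,\rho\}$ and $\omega=2V/(N'\rho^2)$. Both $\Sigma$ and $\mathbb E_QZZ^\top-\Sigma$ are positive semi-definite, so

$$\|\Sigma\|_{HS}/N'\le V(1+d)/N'\le\omega d^2 .$$

Thus $\operatorname{Var}\hat S\le(2\omega+\omega^2)d^4$. Whether $\Delta=0$ or $|\Delta|\ge\rho$, a wrong decision requires $|\hat S-\mathbb E\hat S|\ge d^2/2$. By Chebyshev's inequality this has probability at most $4(2\omega+\omega^2)$, which is at most $\delta/3$ when $N\ge CV/\rho^2$. ∎

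**Proof of Theorems 2.1(b), 2.2(b) and 2.3.** We first verify the values of $V$ in the table. The entries of $A_\sigma$ are at most $C/n$, so $\|A_\sigma\|_{HS}\le C$.

The second moment matrix of $Z_0$ is diagonal, with entries $nA_Q(i,j)$. Its Hilbert–Schmidt norm is $n\|A_Q\|_{HS}\le Cn(1+|\Delta|)$.

The second moment matrix of $Z_1$ is block diagonal, with one $r\times r$ block for each $i$. Since the rows of $W$ have norm at most $C/\sqrt n$, block $i$ has norm at most $C(A_Q\mathbf 1)_i$, where $\mathbf 1$ is the vector of ones. This vector lies in the range of $W$. So the whole matrix has Hilbert–Schmidt norm at most

$$C|A_Q\mathbf 1|\le C\sqrt n\,\|A_QW\|_{HS}\le C\sqrt n\,(1+|\Delta|).$$

The same argument applies to $Z_2$.

If $r\ge4$, then $|Z_3|\le C$. If $r=3$, then $Z_3\in\{0,q^3\}$ and $\mathbb E_PZ_3=nq^2/(2\zeta_\sigma)\le C$. Hence $\mathbb E_QZ_3^2=q^3\,\mathbb E_QZ_3\le Cq^3(1+|\Delta|)$.

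Now let $N$ be at least the values in the table for the statistics being used. If $M(Q)>m$, then $\hat L\le M(Q)$ always. If $M(Q)\le m$ and $Q$ belongs to the class on which validity is claimed, Proposition 3.1 shows that one of these statistics has $|\Delta(Q)|\ge\rho$. It passes with probability at most $\delta/3$, so $\hat L$ is valid. Under $P_\sigma$, all the statistics pass with probability at least $1-\delta$, and then $\hat L=m+1$.

Finally, take $q=\lfloor cN^{1/s}\rfloor$, where $s=3$ for Theorem 2.1(b), $s=\max\{4,2+k/2\}$ for Theorem 2.2(b), and $s=4+3k/2$ for Theorem 2.3. Then $m\ge cN^{k/(2s)}/\sqrt{\log N}$. With $k=r-2$, the exponent $k/(2s)$ equals $1/6$, $(r-2)/\max\{8,r+2\}$ and $(r-2)/(3r+2)$, respectively. ∎
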